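# A Concavity Dichotomy for Oracle-based Price Setting in Logistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

A carrier designs a network and posts a unit price for each of $n$ services, and customers book whenever their budget permits. For costs that are linear in the volumes, Pommerening et al. reduced this bilevel problem to one call of an oracle for the prize-collecting problem on the same network. Their method does not cover capacities or vehicle-based costs. We determine the link costs for which such a reduction exists.

Suppose that, besides setup and per-unit costs, links are charged by scaled copies of a nondecreasing, left-continuous function $\varphi$. If $\varphi$ is concave, one call suffices. For every other $\varphi$ and $m\ge3$ customers per service, every randomized algorithm needs at least $\frac13(m/2)^n$ calls, while $O(((m+1)/2)^n)$ calls always suffice. The lower bound holds in hub networks with allocation restrictions, even if the calls may use arbitrary volumes and prizes. If the non-concave function is polynomial-time computable, we also construct a class of such networks on which prize collecting is solvable in pseudo-polynomial time but price setting is strongly NP-hard.

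Approximation remains possible. For all nondecreasing costs, one randomized call yields expected profit at least $\rho R-C$, where $R$ and $C$ are the revenue and cost of any solution and $\rho=\max_{t>0}(1-e^{-t})^2/t\approx0.407$. If shipments consume two resources, no subexponential number of calls achieves a larger constant.

## 1 Introduction

Hub location models describe how a carrier should consolidate a given set of shipments [1]. In practice, the shipments depend on the carrier's prices, so that design and pricing have to be decided together. This leads to bilevel models such as that of Erdoğan et al. [5]. As the design problem is already NP-hard, a hardness proof for the combined problem says little about the difficulty that pricing adds.

Pommerening, Hügging, Henke, Buchheim and Clausen [14] proposed to measure this difficulty relative to an oracle. They showed that their *price-setting* problem is solved by one call to the *prize-collecting* problem, in which the carrier accepts or rejects each shipment individually. The set of feasible designs may be arbitrary, but costs must be linear in the volumes. In their Section 4.1, they name two cases beyond the reach of the method: capacities, and vehicle-based costs as in [16]. The prize-collecting problem makes sense in both, and its version with step-wise costs has since been studied [15]. The question is whether some other use of the oracle, with different prizes or with many adaptive calls, could handle these cases.

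Our main result answers this question for every link cost function. If the function is concave, one call is enough. Otherwise, the oracle is of almost no use. With $n$ services and $m\ge3$ customers per service there are $(m+1)^n$ relevant price vectors, and the necessary and sufficient number of calls lies between $(m/2)^n$ and $((m+1)/2)^n$, up to constant factors. Thus the oracle saves only a factor of about two per service over complete enumeration, however slight the violation of concavity. The bound concerns oracles for the given network, and our hard hub networks restrict the hubs to which a node may be allocated.

We then remove the oracle from the statement. For every non-concave, polynomial-time computable link cost, we give explicit hub networks on which all prize-collecting instances are solvable in pseudo-polynomial time, while price setting is strongly NP-hard. To our knowledge, these are the first results separating the two problems. We also show that an oracle for the classical fixed-demand problem cannot beat enumeration by more than a constant factor, even for linear costs. Finally, we give a one-call approximation for all nondecreasing costs, whose constant is optimal when shipments consume two resources.

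The positive side of the dichotomy is a modest extension of known ideas. The multipliers in [14] are marginal revenues, and the merging step used there is the ironing procedure of Myerson [13]; see also [3]. A related equivalence between pricing and order selection appears in [6]. It is known that ironed revenues need not be attainable by a single price [12]. This shows that one particular reduction can fail, whereas we have to exclude all of them.

Hiding one solution from an oracle is a standard technique, used for linear optimization oracles by Lee, Onn and Weismantel [11] and by Buchheim [2]. The new difficulty is that a prize-collecting call can express a very rich class of nonlinear objectives. We show that, for suitable customers, no call can represent three prices of one service faithfully. The explicit separation combines this fact with perfect hash codes [10]. It differs from the known hardness of market choice over easy fixed-demand problems [4], where prize collecting is itself hard. It also differs from the hardness of Stackelberg pricing games [8], where the follower solves a combinatorial problem.

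The paper proceeds as follows. Section 2 defines the problems and the oracle model. Section 3 proves the dichotomy and the explicit separation. Section 4 treats hard capacities, the classical oracle and approximation, and Section 5 concludes.

## 2 The price-setting problem and its oracles

### 2.1 Price setting and prize collecting

A *network* consists of a set $S$ of $n$ services, a finite nonempty set $X$ of *structures*, and a cost $C(x,q)\in[0,\infty]$ for carrying the volumes $q\in\mathbb R_+^S$ in the structure $x$. Throughout, $C$ is nondecreasing in $q$ and finite at $q=0$.

Each service has at most $m$ customers. Customer $z$ has a volume $a_z>0$ and a budget $b_z>0$, and books at the unit price $p$ if and only if $a_zp\le b_z$. As in [14], we merge customers with equal ratios $p_z=b_z/a_z$ and sort them so that $p_1>p_2>\cdots$. Raising a price to the next ratio does not change the bookings. The carrier therefore chooses a *level* $k$, which gives the volume $A_k=a_1+\dots+a_k$ and the revenue $R_k=p_kA_k$. Level $0$ stands for a prohibitive price, with $A_0=R_0=0$. Conversely, any increasing positive volumes $A_k$ with positive, strictly decreasing ratios $R_k/A_k$ arise from some customers. Adding the index of the service, the price-setting problem reads

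$$
\max_{x\in X,\ (k_s)}\ \sum_{s\in S}R_{s,k_s}-C\big(x,(A_{s,k_s})_{s\in S}\big).\tag{PS}
$$

In the prize-collecting problem, each service has a finite list $I_s$ of *items* $z$ with volumes $a_z>0$ and prizes $\lambda_z\in\mathbb R$. Writing $a(T)$ and $\lambda(T)$ for sums over $T$, the problem is

$$
\max_{x\in X,\ T_s\subseteq I_s}\ \sum_{s\in S}\lambda(T_s)-C\big(x,(a(T_s))_{s\in S}\big).\tag{PC}
$$

An *oracle-based algorithm* knows the customers and can evaluate $C$, but it learns about $X$ only through calls to an oracle for (PC). In each call it may submit arbitrary lists, unrelated to the actual customers. It must work whichever optimal solution the oracle returns. Our lower bounds count calls in the worst case and allow unlimited computation.

### 2.2 Link costs and hub networks

A *link cost function* is a nondecreasing, left-continuous function $\varphi\colon[0,\infty)\to[0,\infty]$ with $\varphi(0)=0$ that is finite at some positive point. We call it concave if it is finite and concave. Fixed charges and volume discounts are concave. Vehicle costs $\lceil q\rceil$ and congestion costs $q^2$ are not. Neither is the *capacity function*, which is $0$ on $[0,1]$ and $\infty$ elsewhere.

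A *$\varphi$-network* has costs of the form

$$
C(x,q)=c(x)+\sum_{s\in S}c_s(x)\,q_s+\sum_{e\in E}w_e\,\varphi\Big(\frac1{u_e}\sum_{s\in S_e(x)}q_s\Big).
$$

Here $c(x)\ge0$ is a setup cost and $c_s(x)\ge0$ is a per-unit cost. Each *link* $e\in E$ has a weight $w_e>0$, a size $u_e>0$, and a set $S_e(x)$ of services routed through it. Without links, this is the general model of [14], with nonnegative costs.

A *$\varphi$-hub network* is the following special case. Exactly $\kappa$ nodes become hubs, each at a setup cost. Every node $i$ is allocated to one hub $h(i)$ from its list of *admissible hubs*, and hubs are allocated to themselves. The services are given pairs $(i,j)$ of nodes, routed along $i,h(i),h(j),j$. Every arc has a nonnegative per-unit cost, not necessarily metric, and some arcs are links. In the oracle model, only the admissible hubs are unknown to the algorithm.

## 3 The dichotomy

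### 3.1 Upper bounds

We begin with the case in which the reduction of [14] survives.

**Theorem 1.** *Suppose that $C(x,\cdot)$ is finite and concave in each single variable $q_s$, for all $x\in X$. Then (PS) can be solved with one oracle call and polynomially many arithmetic operations and evaluations of $C$. This applies to all $\varphi$-networks with concave $\varphi$.*

*Proof.* Let $\hat R_s$ be the upper concave envelope of the points $(A_{s,k},R_{s,k})$. Create one item for each linear piece, with its length as volume and its increment as prize. Since $\hat R_s(q)$ is the largest prize of a fractional selection of items with volume exactly $q$, we have $\lambda(T)\le\hat R_s(a(T))$ for every set $T$. Hence

$$G(x,q)=\sum_s\hat R_s(q_s)-C(x,q)$$

bounds the value of every solution of (PS) or (PC) with structure $x$ and volumes $q$.

Between consecutive vertices of $\hat R_s$, the function $G$ is convex in $q_s$. We can therefore move the coordinates of any $q$, one at a time, to adjacent vertices without decreasing $G$. Once all coordinates are at vertices, $G(x,q)$ is the value of a solution of (PS) and also of a solution of (PC). Thus both problems have the optimal value $\max G$, and rounding the oracle's answer in this way solves (PS). □

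For arbitrary costs, one call can still compare two levels of every service.

**Proposition 1.** *On every network, (PS) can be solved with $\lceil(m+1)/2\rceil^n$ calls. A randomized algorithm solves it with probability at least $2/3$ using $\lceil2((m+1)/2)^n\rceil$ calls.*

*Proof.* Let $\bar R=\sum_s\max_kR_{s,k}$, $M=2\bar R+1$ and $C_0=\min_xC(x,0)$. Choose two levels $k<k'$ for each service. Submit an item with volume $A_{k'}-A_k$ and prize $R_{k'}-R_k$. If $k>0$, also submit a *forced* item with volume $A_k$ and prize $M$. Let $N$ be the number of forced items.

Solutions containing all forced items correspond to the solutions of (PS) that use the chosen levels, and their values differ from the profits by a constant. If the chosen pairs contain an optimal level vector, the best of these solutions has value at least $NM-\bar R-C_0$, because the optimal profit is at least $-C_0$. Every other solution has value at most $(N-1)M+\bar R-C_0$, which is smaller. So this call solves (PS).

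It remains to cover the levels of each service by $\lceil(m+1)/2\rceil$ pairs, try all combinations, and keep the best solution found. Alternatively, uniformly random pairs succeed with probability at least $(2/(m+1))^n$ per call. □

### 3.2 From gadgets to lower bounds

A *gadget* consists of the customers of one service, a finite set $\Omega$ of *options*, and a subset $\Omega^*$ of *marked* options. An option $\omega$ is a cost function $C_\omega$ of the form $\ell q$ with $\ell\ge0$, or of the form $w\varphi(q/u)$. For a list $I$ of items, define

$$
\pi(\omega)=\max_k\big(R_k-C_\omega(A_k)\big),\qquad g(\omega)=\max_{T\subseteq I}\big(\lambda(T)-C_\omega(a(T))\big).
$$

Thus $\pi(\omega)\ge0$ is the true profit of the option, and $g(\omega)$ is its value to the oracle. Let $K=\max_{\omega\in\Omega}(g(\omega)-\pi(\omega))$. The *slack* of $\omega$ is $K+\pi(\omega)-g(\omega)\ge0$. The gadget has *type $(r,t)$* if $|\Omega^*|=r$ and there is a $\delta>0$ such that, for every list $I$, at most $t$ marked options have slack at most $\delta$. We call such options *tight*.

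For $H\subseteq\Omega^S$ and $\Delta>0$, let $\mathcal N(H)$ be the following network. It has the structures $(y,0)$ for all $y\in\Omega^S$ and $(y,1)$ for $y\in H$, with costs

$$
C((y,\beta),q)=(1-\beta)\Delta+\sum_{s\in S}\big(\pi(y_s)+C_{y_s}(q_s)\big).
$$

Give every service the customers of the gadget. The setup costs $\pi(y_s)$ cancel the profits, so the optimal value of (PS) is $0$ if $H\neq\emptyset$, and $-\Delta$ otherwise.

In an oracle call, the best value attainable with $(y,\beta)$ is $\sum_s(g_s(y_s)-\pi(y_s))-(1-\beta)\Delta$. Consequently,

$$
(y,1)\text{ beats all structures with }\beta=0\text{ only if the slacks of the }y_s\text{ sum to less than }\Delta.\tag{1}
$$

We next realize $\mathcal N(H)$ as a hub network. Consider variables with finite domains, including a variable $y_s$ with domain $\Omega$ for each service. A *clause* is a disjunction of statements "variable = value". A set of clauses *describes* $H$ if $H$ is the projection of its satisfying assignments to $y$.

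**Lemma 1.** *From a description of $H$, one can construct in polynomial time a $\varphi$-hub network whose structures realize exactly the cost functions of $\mathcal N(H)$. Apart from their number, the clauses affect only the admissible hubs.*

*Proof.* Add a binary variable $\beta$, and add the statement $\beta=0$ to every clause. Create the following nodes:

- a *sink*, whose only admissible hub is itself;
- a *candidate* for each variable and each of its values, with itself and the sink as admissible hubs;
- a *selector* for each variable, with the candidates of that variable as admissible hubs;
- a node for each clause, with the candidates occurring in the clause as admissible hubs.

Let $\kappa$ be the number of variables plus one. The sink and at least one candidate per variable must be hubs, so exactly one candidate per variable is a hub. The feasible hub sets are thus the assignments satisfying all extended clauses.

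Service $s$ runs from the selector of $y_s$ to the sink. The arc from this selector to the candidate "$y_s=\omega$" has the cost function $C_\omega$, and the candidate has setup cost $\pi(\omega)$. The candidate "$\beta=0$" has setup cost $\Delta$. All other costs are zero. □

We use Hoeffding's inequality [9] in the following form. A sum of $n$ independent random variables, each confined to an interval of length $D$, deviates from its mean by at least $\eta n$ in a given direction with probability at most $\exp(-2\eta^2n/D^2)$.

**Lemma 2.** *Suppose there is a gadget of type $(r,t)$ with $t<r$. Then deciding with error probability at most $1/3$ whether the optimal profit of a $\varphi$-hub network is nonnegative requires at least $\frac13(r/t)^n$ calls. Moreover, for some $\varepsilon>0$, estimating the optimal profit within $\varepsilon n$ with the same error probability requires $2^{\Omega(n)}$ calls.*

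*Proof.* Let $\Delta=\delta$, and draw $y$ uniformly from $(\Omega^*)^S$. Describe $\{y\}$ by $n$ unit clauses and $\emptyset$ by $n$ empty clauses. The two hub networks differ only in their admissible hubs, and every structure of $\mathcal N(\emptyset)$ is feasible in $\mathcal N(\{y\})$. Fix an oracle for $\mathcal N(\emptyset)$, and let the oracle for $\mathcal N(\{y\})$ give the same answer whenever that answer is optimal.

Fix the random bits of an algorithm making at most $Q$ calls, and consider its run on $\mathcal N(\emptyset)$. By (1), a call of this run is answered differently in $\mathcal N(\{y\})$ only if all $y_s$ are tight. This has probability at most $(t/r)^n$. The two runs therefore differ with probability at most $Q(t/r)^n$. As the correct answers differ, this probability, averaged over the random bits, must be at least $1/3$.

For the second claim, put $\eta=(1-t/r)/2$ and $\Delta=\delta\eta n$. Now an answer changes only if fewer than $\eta n$ of the $y_s$ fail to be tight. Each fails independently with probability at least $2\eta$, so this has probability at most $\exp(-2\eta^2n)$. An estimate within $\Delta/3$ distinguishes the two networks. □

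### 3.3 A gadget for every non-concave cost

A price selects an initial segment of the customers, whereas the oracle may select any set of items. We will show that a list representing three levels $i<j<k$ faithfully contains a set of volume close to $A_i+A_k-A_j$. No price produces this volume, and a non-concave link can be tuned to favor it. The tuning rests on the following lemma.

**Lemma 3.** *If $\varphi$ is not concave, there are $\sigma,\gamma>0$ and $v>\varepsilon>0$ with $\varphi(v)<\infty$ and*

$$
\varphi(q)\ge\varphi(v)+\sigma(q-v)+\gamma(q-v)^2\qquad\text{for }|q-v|\le\varepsilon.
$$

*Proof.* We first find $0<q_1<q_2<q_3$ and an affine function $L$ with $\varphi>L$ at $q_1$ and $q_3$, and $\varphi<L$ at $q_2$. If $\varphi$ is finite, it is not concave on $(0,\infty)$, since otherwise $\varphi(0)=0\le\varphi$ would make it concave on $[0,\infty)$. We then lower a violating chord slightly. If $\varphi(q_3)=\infty$ for some $q_3$, we take positive $q_1<q_2$ at which $\varphi$ is finite and choose $L$ to satisfy the two remaining conditions.

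For small $\gamma>0$, the function $\chi(q)=\varphi(q)-L(q)-\gamma q^2$ is positive at $q_1$ and $q_3$ and negative at $q_2$. It is lower semicontinuous, because $\varphi$ is nondecreasing and left-continuous. Hence it attains a negative minimum over $[q_1,q_3]$ at an interior point $v$. Rearranging $\chi(q)\ge\chi(v)$ gives the claimed inequality with $\sigma=L'+2\gamma v$. For $q<v$, this inequality and $\varphi(q)\le\varphi(v)$ imply $\sigma>0$. □

**Lemma 4.** *For every non-concave $\varphi$ and every $m\ge3$, there is a gadget of type $(m,2)$ with $m$ customers. Its volumes are integers, and its revenues, per-unit costs, weights and sizes are rational.*

*Proof.* Take $v,\varepsilon,\sigma,\gamma$ from Lemma 3. Choose an integer $B>2^mv/\varepsilon$ and set $A_k=B+2^k$ for $k=1,\dots,m$.

*Links.* For each triple $\tau=(i,j,k)$ with $1\le i<j<k\le m$, let $F_\tau=A_i+A_k-A_j$. This number lies strictly between $A_{k-1}$ and $A_k$. Put $u_0=F_\tau/v$ and $w_0=u_0/\sigma$. By the choice of $B$, we have $|A_l/u_0-v|<\varepsilon$ for $l=1,\dots,m$. So, for $(u,w)$ near $(u_0,w_0)$, Lemma 3 gives

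$$
A_l-w\varphi(A_l/u)\le A_l-w\big[\varphi(v)+\sigma(A_l/u-v)+\gamma(A_l/u-v)^2\big].
$$

The right-hand side is continuous in $(u,w)$. At $(u_0,w_0)$ it equals

$$
F_\tau-w_0\varphi(v)-w_0\gamma(A_l-F_\tau)^2/u_0^2<F_\tau-w_0\varphi(v).
$$

Hence there are rational $u>u_0$ and $w>0$ such that the option $C_\tau(q)=w\varphi(q/u)$ satisfies

$$
\Pi_\tau:=\max_{1\le l\le m}\big(A_l-C_\tau(A_l)\big)<F_\tau-w\varphi(v).
$$

We have $C_\tau(q)\le w\varphi(v)$ for all $q\le uv$, and $uv>F_\tau$. In particular, $C_\tau(A_1)$ is finite, and there is an $\eta\in(0,1]$, common to all triples, with

$$
q-C_\tau(q)\ge\Pi_\tau+\eta\qquad\text{whenever }|q-F_\tau|\le\eta.\tag{2}
$$

*Revenues.* Choose a rational $\theta>0$ with $\theta4^m\le\eta/2$, and an integer $P\ge1$ with $P\ge C_\tau(A_1)$ for all $\tau$. Define

$$R_k=P+A_k-\theta4^k\qquad(k=1,\dots,m).$$

The ratios $R_k/A_k=1+(P-\theta4^k)/A_k$ are positive and strictly decreasing, so these data come from $m$ customers. Since $P+\Pi_\tau\ge0$, we have

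$$
\pi(\tau)\le P+\Pi_\tau.\tag{3}
$$

*Linear options.* The marked options are the per-unit costs $\ell_k=1-2^{k+1}\theta$ for $k=1,\dots,m$. We also include the unmarked per-unit costs $\ell_k\pm\theta$. All these numbers lie in $(0,1]$. For $\ell=\ell_k+\iota\theta$ with $\iota\in\{-1,0,1\}$ and any $l\ge1$,

$$
(R_l-\ell A_l)-(R_k-\ell A_k)=-\theta(2^l-2^k)^2-\iota\theta(2^l-2^k)\le0.
$$

Moreover, $R_k-\ell A_k>0$. Therefore $\pi(\ell)=R_k-\ell A_k$ for these three values of $\ell$.

*Tight options.* Let $\delta=\theta\eta/20$ and fix any list of items. The set $T_k=\{z:\lambda_z>\ell_ka_z\}$ attains $g(\ell_k)$, and $T_1\subseteq\dots\subseteq T_m$. If $\ell_k$ is tight, then

$$
-\delta\le\big(\lambda(T_k)-K-R_k\big)-\ell_k\big(a(T_k)-A_k\big)\le0.
$$

By the definition of $K$, the upper bound also holds with $\ell_k\pm\theta$ in place of $\ell_k$. Comparing with the lower bound gives

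$$
|a(T_k)-A_k|\le\delta/\theta=\eta/20,\qquad\text{and hence}\qquad|\lambda(T_k)-K-R_k|\le\eta/10.\tag{4}
$$

Suppose that $\ell_i,\ell_j,\ell_k$ are all tight for some triple $\tau=(i,j,k)$, and let $U=T_i\cup(T_k\setminus T_j)$. As the three sets are nested, (4) yields $|a(U)-F_\tau|\le3\eta/20$ and

$$
\lambda(U)-a(U)\ge K+P-\theta(4^i+4^k-4^j)-\tfrac9{20}\eta>K+P-\eta.
$$

Together with (2) and (3), this implies

$$
g(\tau)\ge\big(\lambda(U)-a(U)\big)+\big(a(U)-C_\tau(a(U))\big)>K+P+\Pi_\tau\ge K+\pi(\tau),
$$

contradicting the definition of $K$. So at most two marked options are tight. □

We obtain our main result.

**Theorem 2.** *Let $\varphi$ be a non-concave link cost function and let $m\ge3$. Consider $\varphi$-hub networks with $n$ services and $m$ customers per service. Every oracle-based algorithm that decides, with error probability at most $1/3$, whether the optimal profit is nonnegative makes at least $\frac13(m/2)^n$ calls. For some $\varepsilon=\varepsilon(\varphi,m)>0$, even estimating the optimal profit within $\varepsilon n$ requires $2^{\Omega(n)}$ calls.*

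*Proof.* Combine Lemmas 2 and 4. □

The hard networks have $O(n)$ nodes for fixed $m$. For $m=3$ there is only one triple, so all links have the same weight and size. The exponential bound thus holds even with a single vehicle type or a uniform capacity.

### 3.4 A separation without oracles

Theorem 2 hides a structure from the algorithm. We now show that the gap between the two problems persists when the whole network is visible. Call $\varphi$ *polynomial-time computable* if its values at rational points are rational or infinite and can be computed in polynomial time.

**Theorem 3.** *Let $\varphi$ be non-concave and polynomial-time computable. There is a class of $\varphi$-hub networks with the following properties.*

*(a) For arbitrary item lists with integer volumes and rational prizes, (PC) can be solved in time polynomial in the input length and the total volume.*

*(b) Problem (PS) is strongly NP-hard, even with three customers per service.*

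*Proof.* Use the gadget of Lemma 4 with $m=3$, and set $\Delta=\delta$, decreased to a rational number if necessary. Let $\Phi$ be a 3-CNF formula in the variables $\xi_1,\dots,\xi_N$. Create a service $s=(i,j,f)$ for all $1\le i\le j\le N$ and all maps $f\colon\{0,1\}^2\to\Omega^*$. Encode a truth assignment $\xi$ by $y(\xi)_s=f(\xi_i,\xi_j)$, and let

$$H=\{y(\xi):\xi\text{ satisfies }\Phi\}.$$

This set is described by the clauses of $\Phi$ together with the clauses

$$
\xi_i=1-b\quad\text{or}\quad\xi_j=1-b'\quad\text{or}\quad y_s=f(b,b')\qquad(s=(i,j,f),\ b,b'\in\{0,1\}).
$$

Our class consists of the hub networks obtained from these descriptions by Lemma 1. The formula can be read off the admissible hubs. The optimal profit is nonnegative if and only if $\Phi$ is satisfiable. All costs, volumes and budgets are constants independent of $\Phi$, which proves (b).

For (a), the knapsack dynamic program finds, for each service and each attainable volume, the largest prize of a set with that volume. This gives all values $g_s(\omega)$, the best structure with $\beta=0$, and the set $L_s$ of tight marked options of each service. We have $|L_s|\le2$. By (1), it remains to examine the assignments $\xi$ with $y(\xi)_s\in L_s$ for all $s$.

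For $l=1,\dots,N$, let $W_l$ be the set of all $\xi\in\{0,1\}^l$ such that $f(\xi_i,\xi_j)\in L_{(i,j,f)}$ for all services with $j\le l$. We claim that $|W_l|\le2$. Any three distinct binary strings are pairwise distinguished by two positions $i,j$: one position separates the first two strings, and another separates the third from the one it agrees with there. Some map $f$ then takes three different values on the three strings. These values cannot all belong to $L_{(i,j,f)}$, which proves the claim.

Every string in $W_{l+1}$ extends a string in $W_l$, so we can compute $W_1,\dots,W_N$ successively in polynomial time. We test the at most two strings in $W_N$ against $\Phi$, and compare the resulting structures with the best structure having $\beta=0$. □

The dependence on the total volume in (a) is to be expected, since (PC) on a single capacitated link is the knapsack problem.

### 3.5 Summary of the dichotomy

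For every link cost function $\varphi$, exactly one of two cases occurs. If $\varphi$ is concave, one prize-collecting call solves the price-setting problem. Otherwise, for fixed $m\ge3$, the randomized number of calls is $\Omega((m/2)^n)$ and $O(((m+1)/2)^n)$. In particular, there is no link cost for which polynomially many calls succeed although a single call does not.

## 4 Generalizations and limitations

### 4.1 Hard capacities and the classical oracle

In two important cases, our method determines the number of calls up to a constant factor. The first is that of hard capacities. The second replaces (PC) by the *classical oracle*, which minimizes $C(x,q)$ over $x\in X$ for given volumes $q$.

**Theorem 4.** *The number of calls needed to solve (PS) on hub networks, with error probability at most $1/3$, is*

*(a) $\Theta(((m+1)/2)^n)$ for the prize-collecting oracle, the capacity function and $m\ge2$;*

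*(b) $\Theta((m+1)^n)$ for the classical oracle, networks without links and $m\ge1$.*

*Proof.* The upper bounds follow from Proposition 1 and from trying all level vectors, respectively. For the lower bounds, we apply Lemma 2.

(a) Let $A_k=4^k$ and $R_k=3^k$ for $k\ge1$. For $k=0,\dots,m$, take a marked link of capacity $4^k$ and an unmarked link of capacity $4^{k+1}-1$. Both have profit $R_k$. For any list, every set $W$ of items satisfies

$$
a(W)\le4^{k+1}-1\quad\Longrightarrow\quad\lambda(W)\le K+R_k.\tag{5}
$$

Let $\delta=1$ and suppose that the marked options $i<j<k$ are tight. For $l\in\{i,j,k\}$, there is then a set $T_l$ with $a(T_l)\le4^l$ and $\lambda(T_l)\ge K+R_l-1$. Let $M$ contain the items lying in at least two of these sets. For distinct $l,l'$, we have $T_l\cap T_{l'}\subseteq M\subseteq T_l\cup T_{l'}$. So there is a set $M_{ll'}$ with $\mathbf 1_M+\mathbf 1_{M_{ll'}}=\mathbf 1_{T_l}+\mathbf 1_{T_{l'}}$.

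Since $a(M)\le4^i+4^j$, (5) gives $\lambda(M)\le K+R_j$. Therefore

$$\lambda(M_{ik})\ge K+R_i+R_k-R_j-2>K+R_{k-1}.$$

By (5), $a(M_{ik})>4^k-1$, so that $a(M)<4^i+1$ and hence $\lambda(M)\le K+R_i$. But then

$$\lambda(M_{jk})\ge K+R_j+R_k-R_i-2>K+R_k,$$

although $a(M_{jk})\le2\cdot4^k$. This contradicts (5), so the gadget has type $(m+1,2)$.

(b) Statement (1) and Lemma 2 hold unchanged for the classical oracle if we define $g(\omega)=-C_\omega(q)$ for the submitted volume $q$. Let $A_k=k$ and $R_k=(2m+2)k-k^2$. The options are the per-unit costs $1,\dots,2m+3$, and the marked ones are $\ell_k=2m+2-2k$ for $k=0,\dots,m$. As in Lemma 4, level $k$ is optimal for $\ell_k$ and for $\ell_k\pm1$. For these three values, $g(\ell)-\pi(\ell)=-R_k-\ell(q-k)$. The slack of $\ell_k$ is therefore at least $|q-k|$. With $\delta=1/3$, the gadget has type $(m+1,1)$. □

### 4.2 Approximation for arbitrary costs

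We now allow shipments to consume $d\ge1$ resources, such as weight and space. Customers and items have load vectors in $\mathbb R_+^d$. The first component is the positive volume on which the price is charged. The $A_k$ become vectors, and $C$ is nondecreasing in all components. Let

$$\rho=\max_{t>0}\frac{(1-e^{-t})^2}{t}\approx0.407.$$

Theorem 2 rules out a multiplicative guarantee on the profit, so we discount only the revenue. The algorithm uses randomly shifted geometric thresholds, a familiar device [7].

**Theorem 5.** *On every network, one randomized oracle call yields a solution of (PS) with expected profit at least $\rho R^*-C^*$, where $R^*$ and $C^*$ are the revenue and cost of an arbitrary solution.*

*Proof.* Let $t$ attain the maximum defining $\rho$. Draw $U$ uniformly from $[0,1)$, and put $r_j=e^{t(j+U)}$ for $j\in\mathbb Z$. Consider one service. For each $j$ with $e^{-t}\min_{k\ge1}R_k<r_j\le\max_kR_k$, let $k(j)$ be the first level with $R_{k(j)}\ge r_j$. Submit an item with load $A_{k(j)}$ and prize $r_j-r_{j-1}$.

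If $j$ is the largest index that the oracle selects for this service, choose level $k(j)$. If it selects nothing, choose level $0$. The selected items have total prize at most $r_j\le R_{k(j)}$ and total load at least $A_{k(j)}$. Our profit is therefore at least the oracle's optimal value.

To bound this value, take the structure of the given solution. For each service with level $k\ge1$, select only the item with the largest $j$ such that $r_j\le R_k$. Its load is at most $A_k$, so the total cost is at most $C^*$. As $\ln(R_k/r_j)$ is uniform on $[0,t)$, the expected prize of this item is $(1-e^{-t})^2R_k/t=\rho R_k$. □

If all costs are $0$ or $\infty$, so that there are only capacity constraints, this is a $\rho$-approximation. With two resources it cannot be improved.

**Theorem 6.** *Let $d=2$. For every $\varepsilon>0$ there is an $m$ such that every randomized $(\rho+\varepsilon)$-approximation for (PS), on networks with costs in $\{0,\infty\}$ and $m$ customers per service, makes $2^{\Omega(n)}$ oracle calls.*

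*Proof.* Choose $\gamma\in(1,2)$ and then $m$ such that

$$\gamma\rho m+3\gamma/(\gamma-1)\le(\rho+\varepsilon/3)m.$$

Let $A_k=(3^k,1)$ and $R_k=\gamma^k$ for $k=1,\dots,m$. An option is now a vector of capacities, and we define $\pi$ and $g$ as before. The options are

$$o_0=(0,0),\qquad o_0'=(\infty,\tfrac12),\qquad o_k=(3^k,1),\qquad o_k'=(2\cdot3^k,\infty)\qquad(k=1,\dots,m),$$

so that $\pi(o_k)=\pi(o_k')=R_k$ for $k=0,\dots,m$. Define a distribution $\mu$ by $\mu(o_0)=2/3$ and $\mu(o_k)=\gamma^{-k}/Z$, where $Z=3\sum_{k=1}^m\gamma^{-k}$. The mean of $\pi$ under $\mu$ is $\bar\pi=m/Z$.

*Claim.* If a list of items and a number $K\ge0$ satisfy $g\le K+\pi$ on all options, then there is a function $h\colon\{o_0,\dots,o_m\}\to[-R_m,3R_m]$ with $g-K\le h$ and $\mathbb E_\mu h\le(\rho+\varepsilon/3)\bar\pi$.

To prove the claim, let $\xi_k$ be the maximum of $0$ and of all $\lambda_z-K$ over items of volume at most $3^k$. Such an item fits into $o_k'$, so $\xi_k\le R_k$.

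Consider a set that fits into $o_k$. If one of its items has second component above $1/2$, the remaining items fit into $o_0'$. Otherwise, the set splits into three parts that each fit into $o_0'$. As $g(o_0')\le K$, both cases give $g(o_k)-K\le\xi_k+2K$. We also have $g(o_k)-K\le R_m$ and $g(o_0)=0$. With $K'=\min\{K,R_m\}$, we may thus take $h(o_k)=\xi_k+2K'$ and $h(o_0)=-K'$. Then $\mathbb E_\mu h=\frac1Z\sum_k\xi_k\gamma^{-k}$.

Let $x_1<\dots<x_J$ be the distinct values of $\xi_k$ exceeding $1$, first attained at the levels $k_1<\dots<k_J$. The items attaining $x_1,\dots,x_j$ fit together into $o'_{k_j}$. Hence $W_j:=x_1+\dots+x_j\le\gamma^{k_j}$. With $x_0=0$, we obtain

$$
\sum_k\xi_k\gamma^{-k}\le\frac\gamma{\gamma-1}\Big(1+\sum_{j=1}^J\frac{x_j-x_{j-1}}{W_j}\Big).
$$

If $J\ge1$, put $z_j=x_j/W_j$. The inner sum equals $z_J+\sum_{j<J}z_jz_{j+1}$, which is at most $1+\sum_jz_j^2$. We have $z_1=1$. For $j\ge2$, we have $z_j=1-W_{j-1}/W_j$, so the definition of $\rho$ gives $z_j^2\le\rho\ln(W_j/W_{j-1})$. As $W_1>1$ and $W_J\le\gamma^m$, the inner sum is at most $2+\rho m\ln\gamma$. The claim now follows from $\ln\gamma\le\gamma-1$ and the choice of $\gamma$ and $m$.

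*The hidden structure.* Let $b=(\rho+2\varepsilon/3)\bar\pi$. A structure $y$ assigns an option to each service, and its cost is $0$ if all loads fit and $\infty$ otherwise. We compare the two feasible sets

$$X_0=\Big\{y:\sum_s\pi(y_s)\le bn+R_m\Big\}\qquad\text{and}\qquad X_0\cup\{y^*\},$$

where the $y_s^*$ are drawn independently from $\mu$.

Fix a call. Consider the linear program that chooses a distribution over options for each service, maximizing $\sum_s\mathbb E g_s$ subject to $\sum_s\mathbb E\pi\le bn$. By duality, there is a $\zeta\ge0$ such that its value is

$$\zeta bn+\sum_sK_s,\qquad\text{where }K_s=\max_\omega\big(g_s(\omega)-\zeta\pi(\omega)\big)\ge0.$$

A basic optimal solution randomizes at most one service. Giving that service its best option yields a structure in $X_0$ of at least this value.

If $\zeta=0$, then $y^*$ is no better than this structure. If $\zeta>0$, apply the claim to each service, with its prizes and $K_s$ divided by $\zeta$. This gives

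$$\sum_sg_s(y_s^*)\le\sum_sK_s+\zeta\sum_sh_s(y_s^*).$$

So $y^*$ is better only if $\sum_sh_s(y_s^*)>bn$. By Hoeffding's inequality, this has probability at most $2^{-cn}$, where $c>0$ does not depend on the call.

As in Lemma 2, an algorithm making at most $2^{cn/2}$ calls therefore behaves as on $X_0$ with probability $1-o(1)$. Its expected profit is at most $bn+o(n)$, while the expected optimum is at least $\bar\pi n$. For large $n$, this contradicts the ratio $\rho+\varepsilon$. □

### 4.3 Scope of the lower bounds

Theorems 2, 4 and 6 concern oracles for the given network. They do not exclude reductions that alter its cost function. Theorem 3 goes further within its class: unless $\mathrm P=\mathrm{NP}$, no polynomial-time reduction with polynomially bounded integer volumes exists, even if it inspects the network and queries other networks of the class. Our hub networks use allocation restrictions and non-metric costs, and Theorem 6 is proved for general networks rather than hub networks.

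## 5 Conclusion

Concavity of the link cost is exactly the condition under which price setting reduces efficiently to prize collecting on the same network. The limitation observed in [14] for capacities and vehicle-based costs is therefore shared by every algorithm in this oracle model. For non-concave costs, an exact method must either use more information about the network or enumerate prices almost exhaustively. A single call still gives a constant-factor revenue guarantee.

Two questions remain open. With a single resource, we do not know whether the constant $\rho$ in Theorem 5 can be improved. It would also be interesting to know whether the separation of Theorem 3 can be achieved with metric costs and unrestricted allocation.
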